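# A Characterization of Regret Exponents in Bandit Multioutput Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online multioutput regression when the learner is told only the norm of its error. Under full feedback, learnability is known to be decided by the single-output restrictions of the class and to be independent of the norm. We ask whether these two principles govern the rate of learning under bandit feedback. For every class of polynomial complexity whose range avoids the boundary, we determine the exact exponent of the minimax regret under all infinitely smooth norms, and under each $\ell_q$ norm once there are enough outputs. Under an infinitely smooth norm, a class has the same exponent as its hardest restriction. This fails for the decomposable norm $\ell_1$, and the exponent for $\ell_q$ can jump downward at the even integers.

## 1 Introduction

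In bandit multioutput regression, a learner predicts a vector and then finds out how far it was from the target, but not in which direction. A range sensor gives feedback of this kind, as does an evaluator that reports one error score for several predictions.

Under full feedback, online learnability is well understood. The Littlestone dimension characterizes it for binary classes (Littlestone, 1988; Ben-David et al., 2009), and the sequential fat-shattering dimension does so for real-valued classes (Rakhlin et al., 2015). Raman, Subedi and Tewari (2024) proved that a class $\mathcal F$ with values in $[0,1]^K$ is online learnable under a norm exactly when each single-output restriction $\mathcal F_k$ is. The choice of norm plays no role in their characterization. They also treated bandit feedback for multilabel classification, but not for regression.

We ask the following question. *When only the norm of the error is observed, can a class be learned as fast as its hardest restriction, and does the norm matter?*

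Let $p$ be the exponent with which the largest sequential fat-shattering dimension among the $\mathcal F_k$ grows in the inverse scale. Define
$$
\rho(p,\theta):=1-\frac{1}{\max\{p+1,\;2+\theta p\}} .
$$

**Theorem (Informal).** *Suppose that $0<p<\infty$ and that the range of $\mathcal F$ stays away from the boundary of the cube. Then the minimax bandit regret grows with exponent exactly $\rho(p,\theta)$, where*

- *$\theta=1/2$ for every norm that is infinitely differentiable off the origin, including the absolute value and $\ell_2,\ell_4,\ell_6,\dots$;*
- *$\theta=q/(2q-1)$ for $\ell_q$, if $q\in[1,\infty)$ is not an even integer and $K\ge q^2+1$;*
- *$\theta=1$ for $\ell_\infty$, if $K\ge2$.*

The lower bounds hold for each individual class. For example, the $1$-Lipschitz maps from $[0,1]$ to $[1/4,3/4]^{10}$ have $p=1$, and their exponents are as follows.

| Norm | $\ell_1$ | $\ell_2$ | $\ell_3$ | $\ell_4$ | $\ell_\infty$ |
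|---|---|---|---|---|---|
| Regret exponent | $2/3$ | $3/5$ | $8/13$ | $3/5$ | $2/3$ |

The upper bound rests on the fact that a learner who observes a distance also observes every function of that distance. It can therefore split the loss into pieces supported on dyadic annuli and estimate their gradients separately. The kink of the norm at the origin then costs only logarithmic factors. Singularities elsewhere cannot be removed in this way. For $\ell_q$, the adversary hides a slope in a thin slab around a coordinate hyperplane, and this construction breaks down exactly when $|t|^q$ is a polynomial.

Our results concern exponents and oblivious adversaries, and our learners are not computationally efficient. For $\ell_q$ with $q$ not even and $2\le K<q^2+1$, our bounds match only when $p$ is large enough.

### 1.1 Related works

The closest work is that of Cesa-Bianchi et al. (2017). For convex losses, bandit feedback and Lipschitz policies on a $p$-dimensional space, they obtain the exponent $(p+1)/(p+2)=\rho(p,1)$. Akhavan et al. (2024) prove this exponent optimal in a model with noisy evaluations, even for smooth and strongly convex losses. We improve on it for every norm whose gradient is Hölder off the origin, and we show that it is already optimal for the $\ell_1$ distance in the plane.

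The two exponents that make up $\rho(p,1/2)$ have appeared in other problems. Cesa-Bianchi et al. (2017) obtain $p/(p+1)$ under richer, one-sided feedback. Chen and Gallego (2021) obtain $(p+2)/(p+4)$ in a stochastic pricing model with a locally quadratic objective. Foster and Krishnamurthy (2018) apply sequential chaining to contextual bandits with finitely many actions. We know of no earlier determination of these rates for distance feedback, even for $K=1$.

Our upper bound uses the information-theoretic method of Russo and Van Roy (2016). That method was brought to adversarial convex bandits through minimax duality by Bubeck et al. (2015), Bubeck and Eldan (2016) and Lattimore (2020). Our Lemma 7 plays the role of their exploratory distributions, in a form that permits chaining. Chained mutual information appears in Asadi et al. (2018) and, for bandits, in Gouverneur et al. (2024). Gradient estimates that exploit higher smoothness go back to Polyak and Tsybakov (1990). Even integers are exceptional for related reasons in the equimeasurability theorem of Rudin (1976) and in the moment-matching lower bounds of Lepski et al. (1999).

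## 2 Preliminaries

Fix an instance space $\mathcal X$, the label space $\mathcal Y=[0,1]^K$, a norm $\|\cdot\|$ on $\mathbb R^K$, and a nonempty class $\mathcal F\subseteq\mathcal Y^{\mathcal X}$. Its restrictions are $\mathcal F_k=\{x\mapsto\langle f(x),e_k\rangle:f\in\mathcal F\}$. We call $\mathcal F$ *interior* if all its values lie in a compact subset of $(0,1)^K$.

We write $A\lesssim B$ for $A\le CB$. The constant may depend on $K$, the norm, the class and fixed exponents, but not on the horizon or on any scale parameter. Gradients of Lipschitz functions are understood almost everywhere.

**Definition 1 (Smoothness).** Let $s\ge1$ and $n=\lceil s\rceil-1$. A function is *$s$-Hölder* if it is $n$ times differentiable and its $n$th derivatives are Hölder continuous of order $s-n$. A norm is *$s$-smooth* if it is locally $s$-Hölder on $\mathbb R^K\setminus\{0\}$. It is *infinitely smooth* if this holds for all $s$.

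Every norm is $1$-smooth. For finite $q$, the norm $\ell_q$ is $q$-smooth, and it is infinitely smooth when $q$ is even or $K=1$.

### 2.1 Bandit Setting

An adversary fixes $(x_1,y_1),\dots,(x_T,y_T)\in\mathcal X\times\mathcal Y$. In round $t$, a randomized learner that knows $T$ sees $x_t$, predicts $\hat y_t\in\mathcal Y$, and observes only $\|\hat y_t-y_t\|$.

**Definition 2 (Regret Exponent).** The minimax regret and the regret exponent are
$$
R_T(\mathcal F)=\inf_{\text{learners}}\ \sup_{(x_t,y_t)_{t\le T},\,f\in\mathcal F}\ \mathbb E\sum_{t=1}^T\big(\|\hat y_t-y_t\|-\|f(x_t)-y_t\|\big),
\qquad
\rho(\mathcal F)=\limsup_{T\to\infty}\frac{\log(1+R_T(\mathcal F))}{\log T}.
$$

### 2.2 Complexity of the Restrictions

**Definition 3 (Complexity Exponent).** Consider a complete binary tree of depth $d$ whose internal nodes $v$ carry an instance $x_v$ and a real witness $r_v$. A scalar class $\mathcal G$ *$\gamma$-shatters* the tree if every path $\sigma\in\{\pm1\}^d$ admits $g\in\mathcal G$ with $\sigma_i(g(x_v)-r_v)\ge\gamma$ at its $i$th node $v$, for all $i$. The largest depth of such a tree is $\mathrm{fat}_\gamma(\mathcal G)$. We set
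$$
p(\mathcal F)=\max_{k\le K}\ \limsup_{\gamma\to0}\frac{\log(1+\mathrm{fat}_\gamma(\mathcal F_k))}{\log(1/\gamma)} .
$$

An *expert* maps each sequence $x_1,\dots,x_t$ to a prediction in $\mathcal Y$. We need the standard expert construction of Ben-David et al. (2009) and Rakhlin et al. (2015).

**Lemma 4.** *Let $\gamma\in(0,1)$, and suppose every $\mathrm{fat}_\gamma(\mathcal F_k)$ is finite. There is a set $\mathcal E$ of experts, with predictions in a finite set and*
$$\log|\mathcal E|\le\textstyle\sum_k\mathrm{fat}_\gamma(\mathcal F_k)\log(3T/\gamma),$$
*that has the following property. For all $f\in\mathcal F$ and $x_1,\dots,x_T$, some $E\in\mathcal E$ tracks $f$, meaning that $\|E(x_{1:t})-f(x_t)\|_\infty\le4\gamma$ for all $t$.*

For the lower bounds, we need shattered trees on which all $K$ outputs are nearly known in advance.

**Lemma 5.** *Let $0<p=p(\mathcal F)<\infty$ and $\kappa\in(0,1/3)$. There is a coordinate $k$ such that the following exists for arbitrarily small $\gamma$: a complete binary tree of depth $d\ge\gamma^{-p(1-\kappa)}$, with pairs $(x_v,c_v)\in\mathcal X\times\mathbb R^K$ at its nodes and functions $f_\sigma\in\mathcal F$ at its leaves, such that*
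$$
\|f_\sigma(x_v)-c_v\|_\infty\le\gamma^{1-\kappa},\qquad \sigma_i\langle f_\sigma(x_v)-c_v,e_k\rangle\ge\gamma
$$
*whenever $v$ is the $i$th node of the path $\sigma$.*

Both lemmas are proved in Appendix A.

## 3 Bandit Online Multioutput Regression

We first prove an upper bound in terms of smoothness and develop a tool for lower bounds. We then apply them to infinitely smooth norms and to $\ell_q$ norms.

### 3.1 An Upper Bound for Every Norm

**Theorem 6.** *If the norm is $s$-smooth and $p(\mathcal F)<\infty$, then $\rho(\mathcal F)\le\rho\big(p(\mathcal F),\frac{s}{2s-1}\big)$.*

The proof treats coarse and fine scales by different means. For a probability measure $\mu$ on $\mathcal Y$ with a density, define the averaged tangent plane
$$
\Lambda_\mu g(z)=\int\big[g(a)+\langle\nabla g(a),z-a\rangle\big]\,\mu(da).
$$
It is linear in $g$ and affine in $z$. For convex $g$, it satisfies $\Lambda_\mu g\le g$ on $\mathcal Y$. The first lemma says that a few such planes suffice to explore a convex function.

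**Lemma 7.** *For small $\epsilon>0$ there is $M=\exp(O(\sqrt{\log(1/\epsilon)}))$, $M\geq 1$, with the following property. Let $u$ be convex and $1$-Lipschitz on $\mathcal Y$, with minimum zero. There are at most $M$ triples $(\tau_i,\mu_i,\nu_i)$, where $\tau_i>0$, $\mu_i$ and $\nu_i$ are probability measures on $\mathcal Y$, and $\mu_i$ has a density, such that*

*(a) $u\le M\tau_i$ on the supports of $\mu_i$ and $\nu_i$.*

*Moreover, every $z\in\mathcal Y$ has an index $i=i(z)$ and a function $\omega_z$ with $|\omega_z|\le M$ such that*

*(b) $\Lambda_{\mu_i}u(z)\ge\tau_i-(3K+1)\epsilon$, and*

*(c) $\Lambda_{\mu_i}g(z)=\int g\,\omega_z\,d\nu_i$ for all Lipschitz $g$.*

For the fine scales, fix a smooth convex function $h_0$ that equals $3/2$ on $[0,1]$ and the identity on $[2,\infty)$. Put
$$h(r)=\epsilon h_0(r/\epsilon),\qquad g_y(a)=h(\|a-y\|).$$
The function $g_y$ is convex, $1$-Lipschitz, and within $2\epsilon$ of the loss. The second lemma recovers its gradient from nearby distances.

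**Lemma 8.** *Let the norm be $s$-smooth with $s>1$, let $\epsilon$ be small, and let $\delta\in(0,1]$. There is $m\lesssim\log(1/\epsilon)$ such that every $a\in\mathcal Y$ has points $a_1,\dots,a_m\in\mathcal Y$, within $O(\delta)$ of $a$ and measurable in $a$, and functions $G_1,\dots,G_m:[0,\infty)\to\mathbb R^K$ satisfying*
$$
\Big\|\sum_{l=1}^mG_l(\|a_l-y\|)-\nabla g_y(a)\Big\|\lesssim\delta^{s-1}\log(1/\epsilon)\qquad\text{for all }y\in\mathcal Y .
$$
*Each $G_l$ has size $O(1/\delta)$ and Lipschitz constant $O(1/(\delta\epsilon))$.*

We defer both proofs to Appendix B.

**Proof (of Theorem 6).** Fix $p>p(\mathcal F)$, so that $\mathrm{fat}_\gamma(\mathcal F_k)\lesssim\gamma^{-p}$ for $\gamma\le1$. Set
$$\theta=\frac{s}{2s-1},\qquad\epsilon=T^{-1/\max\{p+1,\,2+\theta p\}},\qquad\gamma_j=2^{-j}\epsilon^\theta .$$
Let $J$ be the largest index with $\gamma_J\ge\epsilon$. If $s=1$, then $J=0$. For $1\le j\le J$, put $\delta_j=(\epsilon/\gamma_j)^{1/(s-1)}\in[\epsilon,1]$. In this proof, $A\lessapprox B$ means $A\le T^{o(1)}B$, with a deterministic factor that does not depend on the prior or the history.

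**Step 1: A finite game.** Let $\mathcal E_j$ be the experts of Lemma 4 at scale $\gamma_j$. To *query* $a\in\mathcal Y$ means to predict the nearest point of an $\epsilon^3$-grid and to record the loss rounded to a multiple of $\epsilon^3$. The recorded value $V(a)$ is within $O(\epsilon^3)$ of $\|a-y_t\|$.

Restrict the learner to such queries, and let it see only the recorded values and the experts' predictions. There are then finitely many deterministic learners. By the minimax theorem, it suffices to bound the Bayesian regret under an arbitrary, known, finitely supported prior on the sequence and the comparator $f$.

Choose an expert in each $\mathcal E_j$ that tracks $f$, and let $Z_j$ be the tuple of chosen experts at levels $0,\dots,j$. Summing a geometric series bounds its entropy:
$$
H(Z_j)\lessapprox\gamma_j^{-p}.\tag{1}
$$

**Step 2: The comparator's loss in one round.** Fix $t$, and condition on everything the learner has seen, including the experts' current predictions. Put
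$$z_j=\mathbb E[f(x_t)\mid Z_j],\qquad I_j(a)=I(Z_j;V(a)).$$
Both $z_j$ and $f(x_t)$ are within $O(\gamma_j)$ of the prediction of the chosen expert in $\mathcal E_j$. Hence $(z_j)$ is a martingale with $\|z_j-z_{j-1}\|\lesssim\gamma_j$ and $\|z_J-f(x_t)\|\lesssim\epsilon$.

Suppose $W$ is a function of $Z_j$ that is nonzero with probability at most $\pi$, and suppose $|W|,|G|\le1$. The inequalities of Cauchy–Schwarz and Pinsker give
$$
|\mathrm{Cov}(W,G(V(a)))|\le\sqrt{2\pi I_j(a)} .\tag{2}
$$

Write $g=g_{y_t}$ and $\bar g=\mathbb Eg$. Apply Lemma 7 to $u=\bar g-\min\bar g$, and put $\iota=i(z_0)$ and $\pi_i=\mathbb P(\iota=i)$. By convexity,
$$
\|f(x_t)-y_t\|+O(\epsilon)\ \ge\ g(z_J)\ \ge\ \Lambda_{\mu_\iota}g(z_0)+\sum_{j=1}^J\int\langle\nabla g,z_j-z_{j-1}\rangle\,d\mu_\iota .\tag{3}
$$
Parts (b) and (c) of the lemma show that
$$
\mathbb E\Lambda_{\mu_\iota}g(z_0)\ge\min\bar g+\sum_i\pi_i\tau_i-O(\epsilon)+\sum_i\int\mathrm{Cov}\big(\mathbf 1\{\iota=i\}\,\omega_{z_0}(a),\,g(a)\big)\,\nu_i(da).\tag{4}
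$$
Replace $g(a)$ by $h(V(a))$, which changes it by $O(\epsilon^3)$. Then use (2) and $\sqrt x\le\epsilon+x/\epsilon$. With $Q_0=\sum_i\pi_i\nu_i$, the last sum in (4) has absolute value
$$
\lessapprox\epsilon+\frac1\epsilon\int I_0\,dQ_0 .\tag{5}
$$

Now let $j\ge1$. The vector $W=\mathbf 1\{\iota=i\}(z_j-z_{j-1})$ is a function of $Z_j$. It has mean zero, since $\iota$ is a function of $Z_0$. Apply Lemma 8 with $\delta=\delta_j$, replacing each distance by $V(a_l)$. The resulting error in the gradient is $\lessapprox\epsilon/\gamma_j$. Applying (2) to each coordinate gives
$$
|\mathbb E\langle\nabla g(a),W\rangle|\lessapprox\epsilon+\frac{\gamma_j}{\delta_j}\sum_l\sqrt{\pi_iI_j(a_l)}\lessapprox\epsilon+\frac{\gamma_j^2}{\epsilon\delta_j^2}\sum_l\pi_iI_j(a_l).
$$
Let $Q_j$ be the law of $a_l$ when $a\sim\sum_i\pi_i\mu_i$ and $l$ is uniform. Integrating against $\mu_i$ and summing over $i$, we find that the expectation of the $j$th summand in (3) has absolute value
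$$
\lessapprox\epsilon+\frac{\gamma_j^2}{\epsilon\delta_j^2}\int I_j\,dQ_j .\tag{6}
$$

**Step 3: The learner.** Put $\alpha_0=1/(M(J+1))$, and $\alpha_j=\alpha_0\epsilon/\delta_j$ for $j\ge1$. With probability $\alpha_j$, the learner queries a point drawn from $Q_j$. With the remaining probability, it queries a minimizer of $\bar g$.

Since $\sum_j\alpha_j\le1/M$, Lemma 7(a) bounds its expected loss by
$$
\min\bar g+\sum_i\pi_i\tau_i+\sum_{j\ge1}O(\alpha_j\delta_j)+O(\epsilon)=\min\bar g+\sum_i\pi_i\tau_i+O(\epsilon).
$$
The information $\mathcal I_j$ that this round gives about $Z_j$ is at least $\alpha_j\int I_j\,dQ_j$. Comparing with (3)–(6), the expected regret in the round is
$$
\lessapprox\epsilon+\frac{\mathcal I_0}{\epsilon}+\sum_{j=1}^J\frac{\gamma_j^2}{\epsilon^2\delta_j}\,\mathcal I_j .
$$

**Step 4: Summation.** By the chain rule, the expectations of $\mathcal I_j$ over all rounds sum to at most $H(Z_j)$. Thus (1) gives
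$$
R_T(\mathcal F)\lessapprox\epsilon T+\epsilon^{-1-\theta p}+\sum_{j=1}^J\frac{\gamma_j^{2-p}}{\epsilon^2\delta_j}.
$$
For fixed $\epsilon$, the summand is a multiple of a power of $\gamma_j\in[\epsilon,\epsilon^\theta]$. Its values at the two endpoints are $\epsilon^{-p}$ and $\epsilon^{-1-\theta p}$, where the second uses $2\theta-\frac1{2s-1}=1$. Both are at most $\epsilon T$, and $J\lesssim\log T$. Hence $R_T(\mathcal F)\lessapprox\epsilon T=T^{\rho(p,\theta)}$. Letting $p$ decrease to $p(\mathcal F)$ completes the proof. ∎

### 3.2 Lower Bounds from Hidden Slopes

For probability measures $P$ and $Q$, let
$$\chi(P,Q)=\int\frac{(dP-dQ)^2}{dP+dQ}.$$
This is an $f$-divergence, so it is jointly convex and cannot increase under a randomized map. Cauchy–Schwarz gives $\int|dP-dQ|\le\sqrt{2\chi}$.

If an observation has law $P$ or $Q$ according to a random sign, then it carries at most $\chi/2$ nats about that sign, whatever the prior. Indeed, the Kullback–Leibler divergence of either law from $(P+Q)/2$ is at most the Pearson divergence, which equals $\chi/2$.

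For a random vector $\xi$, let $\chi_\xi(a)$ be the divergence $\chi$ between the laws of $\|a-\xi\|$ and $\|a+\xi\|$. Put $\Phi_w(a)=\min\{\|a\|^2/w,\|a\|\}$.

**Definition 9 (Hidden Slope).** A family of random vectors $\xi$, with parameters $\Delta,w,\eta\in(0,1]$, *hides a slope along $e_k$* if the following hold with constants independent of the parameters.

- **(H1)** $\|\xi\|\lesssim1$, and $\xi$ has a Lipschitz density $\varphi$ with $\int\|\nabla\varphi\|\lesssim1/w$.
- **(H2)** The gradient of $a\mapsto\mathbb E\|a-\xi\|$ at zero is $-\Delta'e_k$, with $\Delta'\gtrsim\Delta$.
- **(H3)** $\chi_\xi(a)\lesssim\eta\,\Phi_w(a)$ on every fixed bounded set.

**Lemma 10.** *Let $\mathcal F$ be interior, and take $p,\kappa,k$ and a sufficiently small $\gamma$ as in Lemma 5. Suppose $\xi$ hides a slope along $e_k$, with $w\Delta=\gamma^{1-3\kappa}$. Then there is a horizon $T$ with*
$$
T\gtrsim\frac{\gamma^{-p(1-\kappa)}}{\eta\min\{w,\eta\}}\qquad\text{and}\qquad R_T(\mathcal F)\gtrsim T\Delta\gamma .
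$$

**Proof.** Write $N=\|\cdot\|$. For a compactly supported Lipschitz density $\varphi$, the convolution $N*\varphi$ has the continuous Hessian $\nabla N*(\nabla\varphi)^{\top}$. Its size is $O(\int\|\nabla\varphi\|)$.

Let $\zeta$ have density $\varphi_0\propto(1-N)_+^2$, and put $\Psi(a)=\mathbb E\|a-\zeta\|-\mathbb E\|\zeta\|$. The Hessian of $\Psi$ at zero is a positive multiple of $\int(1-N)_+\nabla N\,\nabla N^\top$. It is positive definite, because no directional derivative of $N$ vanishes almost everywhere on the unit ball. As $\Psi$ is even and convex, it follows that $\Psi\gtrsim\Phi_1$.

Let $\Xi$ equal $\xi$ with probability $\lambda$ and $w\zeta$ otherwise, for a constant $\lambda\le1/2$ chosen below. The adversary draws a uniformly random path $\sigma$ in the tree of Lemma 5. At its $i$th node $v$, it presents $x_v$ for $n$ consecutive rounds, with labels $c_v+r\sigma_i\Xi$ formed from independent copies of $\Xi$. Since $\mathcal F$ is interior, a small constant $r>0$ keeps all labels in $\mathcal Y$. The horizon is $T=nd$.

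In this block of rounds, write predictions as $c_v+ra$. Then $a$ ranges over a fixed bounded set, and the loss is $r\|a-\sigma_i\Xi\|$. We compare both the learner and $f_\sigma$ with the center $a=0$.

**Part 1: The learner does not beat the center.** Write
$$\mathbb E\|a-\sigma_i\Xi\|-\mathbb E\|\Xi\|=S(a)+\sigma_iA(a).$$
The contribution of $\xi$ to $S$ is nonnegative by the triangle inequality. Hence
$$S(a)\ge\tfrac12w\Psi(a/w)\ge c_1\Phi_w(a),$$
where $c_1>0$ does not depend on $\lambda$. The term $A(a)=\frac\lambda2\mathbb E[\|a-\xi\|-\|a+\xi\|]$ satisfies both
$$
|A(a)|\le\lambda\|a\|\le\lambda\Big(\Phi_w(a)+\sqrt{w\Phi_w(a)}\Big)
\qquad\text{and}\qquad
|A(a)|\lesssim\sqrt{\chi_\xi(a)}\lesssim\sqrt{\eta\Phi_w(a)} .
$$
Choose $\lambda=\min\{1,c_1\}/2$, and put $\vartheta=\min\{w,\eta\}$. Then $|A|\le S/2+C\sqrt{\vartheta S}$.

Condition on the earlier blocks and on the learner's random seed. The sign $\sigma_i$ is still uniform. Let $m_t$ be its posterior mean before round $t$ of the block. Divided by $r$, the learner's expected excess loss over the center in that round is
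$$
\mathbb E[S(a_t)+m_tA(a_t)]\ge\tfrac14\mathbb ES(a_t)-C^2\vartheta\,\mathbb Em_t^2 .
$$
Pinsker's inequality bounds $\mathbb Em_t^2$ by twice the information acquired about $\sigma_i$. By convexity and (H3), $\chi_\Xi\le\chi_\xi\lesssim\eta S$. Therefore $m_1=0$ and
$$\mathbb Em_t^2\lesssim\eta\sum_{t'\le n}\mathbb ES(a_{t'}).$$
Take $n=1+\lfloor c/(\eta\vartheta)\rfloor$ for a small constant $c>0$. The total expected excess loss in the block is then nonnegative.

**Part 2: The comparator beats the center.** The function $L(a)=\mathbb E\|a-\Xi\|$ has gradient $-\lambda\Delta'e_k$ at zero, and its Hessian is $O(1/w)$ everywhere. For $b=(f_\sigma(x_v)-c_v)/r$, Lemma 5 gives
$$
L(\sigma_ib)-L(0)\le-\lambda\Delta'\gamma/r+O(\gamma^{2-2\kappa}/w).
$$
The error term is $O(\Delta\gamma^{1+\kappa})$. So in every round, the expected loss of $f_\sigma$ is below that of the center by $\gtrsim\Delta\gamma$. The whole sequence is drawn before play begins, so Parts 1 and 2 give the claim. ∎

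### 3.3 Characterizing the Regret Exponent for Smooth Norms

**Theorem 11.** *Let $\mathcal F$ be interior with $0<p=p(\mathcal F)<\infty$. Under every norm,*
$$
\rho(\mathcal F)\ge\rho(p,1/2)=\max\Big\{\frac{p}{p+1},\frac{p+2}{p+4}\Big\}.
$$
*Equality holds under every infinitely smooth norm.*

**Proof.** **Part 1: Upper bound.** For an infinitely smooth norm, let $s\to\infty$ in Theorem 6.

**Part 2: Lower bound.** Take $\varphi_0$ as above, and put $\varphi_1(y)=y_k\varphi_0(y)$. Let $\xi$ have density $\varphi_0+c\Delta\varphi_1$, where $c>0$ is small enough to make this nonnegative for all $\Delta\le1$. We claim that $\xi$ hides a slope along $e_k$ with $\eta=\Delta^2$, for every $w\le1$.

Condition (H1) is immediate. The gradient in (H2) is $-c\Delta\int y_k\varphi_0\nabla N$. The field $\varphi_0\nabla N$ is a negative multiple of $\nabla(1-N)_+^3$. Integration by parts therefore shows that the integral is a positive multiple of $e_k$.

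For (H3), multiply each of $a-\xi$ and $a+\xi$ by an independent uniform sign. This leaves their norms unchanged. At a point $z$, the two resulting densities have sum $\varphi_0(z+a)+\varphi_0(z-a)$ and difference $c\Delta[\varphi_1(z+a)-\varphi_1(z-a)]$. Both $\sqrt{\varphi_0}$ and $y_k\sqrt{\varphi_0}$ are Lipschitz, so
$$
|\varphi_1(z+a)-\varphi_1(z-a)|\lesssim\|a\|\sqrt{\varphi_0(z+a)+\varphi_0(z-a)} .
$$
The supports have bounded volume. Hence $\chi_\xi(a)\lesssim\Delta^2\|a\|^2\lesssim\Delta^2\Phi_w(a)$ on bounded sets, which proves the claim.

Now apply Lemma 10 twice.

- With $\Delta=1$ and $w=\gamma^{1-3\kappa}$, we get $T\gtrsim\gamma^{-(p+1)+O(\kappa)}$ and $R_T/T\gtrsim\gamma$.
- With $w=1$ and $\Delta=\gamma^{1-3\kappa}$, we get $T\gtrsim\gamma^{-(p+4)+O(\kappa)}$ and $R_T/T\gtrsim\gamma^2$.

Letting $\gamma\to0$ and then $\kappa\to0$ yields the two exponents. ∎

**Remark.** The absolute value is infinitely smooth. Thus, for the classes in Theorem 11, every infinitely smooth norm satisfies $\rho(\mathcal F)=\max_k\rho(\mathcal F_k)$.

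Under full feedback, the exponent is at most $\max\{1/2,1-1/p\}$ for every norm. This follows by applying the bound of Rakhlin et al. (2015) to each coordinate of the linearized loss. Bandit feedback therefore has a polynomial price for each of these classes.

### 3.4 Characterizing the Regret Exponent for $\ell_q$ Norms

Theorem 11 covers even $q$. For the other values, we show that Theorem 6 is sharp.

**Theorem 12.** *Let $\mathcal F$ be interior with $0<p=p(\mathcal F)<\infty$.*

*(i) If $q\in[1,\infty)$ is not an even integer and $K\ge q^2+1$, then $\rho(\mathcal F)=\rho\big(p,\frac q{2q-1}\big)$ under $\ell_q$.*

*(ii) If $K\ge2$, then $\rho(\mathcal F)=\frac{p+1}{p+2}$ under $\ell_\infty$.*

The main ingredient is the next lemma, which is proved in Appendix C.

**Lemma 13.** *Let $q$ and $K$ be as in (i). For every $k$ and all small $\delta>0$, some random vector hides a slope along $e_k$ under $\ell_q$, with*
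$$\Delta=\delta^{q-1},\qquad w=\delta,\qquad\eta=\delta^{2q-1}\log^2(1/\delta).$$
*Its law is a mixture of a symmetric law and a law supported on $\{\|y\|_q\ge1\}$.*

**Proof (of Theorem 12).** **Part 1: Upper bound.** Apply Theorem 6 with $s=q$ for (i), and with $s=1$ for (ii).

**Part 2: Lower bound.** For (i), put $\theta=q/(2q-1)$ and $\delta^q=\gamma^{1-3\kappa}$. Lemmas 10 and 13 give
$$
T\gtrsim\gamma^{-p(1-\kappa)}\eta^{-2}\gtrsim\gamma^{-p-2/\theta+O(\kappa)},\qquad R_T/T\gtrsim\delta^{q-1}\gamma\ge\gamma^{1/\theta}.
$$
Letting $\gamma\to0$ and then $\kappa\to0$ gives $\rho(\mathcal F)\ge1-1/(2+\theta p)$. Theorem 11 supplies the other term of $\rho(p,\theta)$.

For (ii), it suffices to hide a slope under $\ell_\infty$ with the parameters of the case $q=1$. By symmetry, take $k=1$.

In the plane, $\|y\|_\infty=\|Py\|_1$ for $Py=\frac12(y_1+y_2,\,y_1-y_2)$. Lemma 13 gives a vector that hides a slope along $e_1$ under $\ell_1$. Exchanging its coordinates gives one for $e_2$. Apply $P^{-1}$ to both and mix the results equally. Their gradients at zero are $-\frac{\Delta'}2(1,1)$ and $-\frac{\Delta'}2(1,-1)$, so the mixture satisfies (H2). It inherits (H1) and, by convexity, (H3).

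If $K>2$, append independent coordinates with a fixed smooth even density supported on $[-1/2,1/2]$. Condition (H1) persists. The symmetric part of the law still contributes nothing to the gradient at zero. On the other part, the new coordinates never attain the norm, so (H2) persists. Finally, the new observation is the maximum of the old one and an independent variable whose law does not depend on the sign. Thus (H3) persists as well. ∎

**Remark.** Take any interior scalar class with $0<p<\infty$, and append a second output that is identically $1/2$. Under $\ell_2$, the regret exponent does not change. Under $\ell_1$, it strictly increases to $(p+1)/(p+2)$. So $\ell_1$, for which the full-feedback reduction to single outputs is immediate, has the largest bandit exponent of any norm.

## 4 Discussion

In the cases we determine, the single-output restrictions supply the only relevant parameter of the class, and the norm supplies a second parameter through its smoothness off the origin.

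Some cases remain. For $\ell_q$ with $q$ not even and $2\le K<q^2+1$, we only place the exponent between $\rho(p,1/2)$ and $\rho(p,q/(2q-1))$. These agree when $p\ge(2q-1)/(q-1)$. For smaller $p$, we do not know whether the exponent depends on $K$. Our lower bounds also need room on both sides of the values of $\mathcal F$, so they leave open classes whose complexity is concentrated at the boundary. Finally, it would be useful to have explicit algorithms that attain these exponents, and to extend the upper bound to adaptive adversaries.

## Appendix A. Experts and Shattered Trees

**Proof (of Lemma 4).** It suffices to treat a scalar class of dimension $d$ and then take products. Partition $[0,1]$ into $\lceil1/\gamma\rceil$ intervals of length at most $\gamma$. Give the empty class dimension $-1$.

An expert maintains a subclass $\mathcal V$, initially the whole class. On instance $x$, call an interval *full* if the functions in $\mathcal V$ that map $x$ into it have the same dimension as $\mathcal V$. When $\mathcal V$ is nonempty, two full intervals are less than $2\gamma$ apart, since otherwise $x$ would be the root of a deeper shattered tree. The expert predicts the midpoint of a full interval, or zero if there is none.

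Each expert is indexed by a list of at most $d$ corrections, each consisting of a time and an interval. At a listed time, it predicts the midpoint of the listed interval instead, and restricts $\mathcal V$ accordingly. To track $f$, insert a correction whenever the prediction would be more than $4\gamma$ from $f(x_t)$. The interval containing $f(x_t)$ is then not full, so the dimension drops. This happens at most $d$ times. The number of lists is at most $(1+T\lceil1/\gamma\rceil)^d\le(3T/\gamma)^d$. ∎

**Proof (of Lemma 5).** Let $k$ attain the maximum in Definition 3. For arbitrarily small $\gamma$, the class $\mathcal F_k$ $\gamma$-shatters a tree of depth $n=\lceil\gamma^{-p(1-\kappa/2)}\rceil$. Choose $f_\sigma\in\mathcal F$ to realize each path.

Apply Lemma 4 with horizon $n$ and scale $\gamma'=\gamma^{1-\kappa}/8$. Then $\log|\mathcal E|\le\gamma^{-p(1-\kappa)-o(1)}=o(n)$. Hence a single expert $E$ tracks $f_\sigma$ along $\sigma$ for a set $A$ of at least $2^{n/2}$ leaves.

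Say that a set of leaves contains a tree of depth zero if it is nonempty. Say that it contains a tree of depth $d$ if, for some node, its parts below both children contain trees of depth $d-1$. Let $B(n,d)$ be the largest size of a set containing no tree of depth $d$. Splitting at the root gives
$$B(n,d)\le B(n-1,d)+B(n-1,d-1),$$
and so $B(n,d)\le\sum_{i<d}\binom ni$. This is less than $2^{n/2}$ for $d=\lfloor n/10\rfloor$. Thus $A$ contains a tree of this depth, which is at least $\gamma^{-p(1-\kappa)}$ for small $\gamma$.

At each branching node $v$ of this tree, let $c_v$ be the prediction of $E$ with its $k$th coordinate replaced by the witness. The witness lies between two tracked values, so it is within $4\gamma'$ of the coordinate it replaces. Both required inequalities follow. ∎

## Appendix B. Proofs for the Upper Bound

### B.1 Proof of Lemma 7

**A tree of affine functions.** Put $D=\exp\sqrt{\log(1/\epsilon)}$. A node at depth $j$ has level $\tau=\epsilon D^j$. It carries an affine function $\phi$ whose residual $r=u-\phi$ satisfies
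$$
r\ge2^{-j}u\ \text{ on }\mathcal Y,\qquad\min r\le\tau.\tag{7}
$$
The root carries $\phi=0$.

At any node, choose a simplex of maximum volume in the convex body $\{r\le2\tau\}\subseteq\mathcal Y$. Let $v_0,\dots,v_K$ be its vertices and $\beta_0,\dots,\beta_K$ its barycentric coordinates. Maximality gives $|\beta_k|\le1$ on the body. We claim that
$$|\beta_k|\le1+2r/\tau\quad\text{on }\mathcal Y.$$
Let $a_0$ minimize $r$, and suppose $r(a)>2\tau$. By convexity, the point $a_0+(a-a_0)\tau/r(a)$ lies in the body. Thus $|\beta_k(a)-\beta_k(a_0)|\le2r(a)/\tau$, which proves the claim.

The node has the $2K+2$ children
$$\phi'=\phi+\tfrac\tau4(\pm\beta_k-1).$$
Their residuals satisfy $r'\ge r/2$ and $r'(a_0)\le3\tau/2\le D\tau$. So (7) is preserved.

Given $z$, start at the root. Stop if $\max_k|\beta_k(z)|\le1+4(3K+1)D$. Otherwise, move to a child for which $\pm\beta_k(z)$ exceeds this threshold. Such a move increases $\phi(z)$ by at least $(3K+1)D\tau$. Hence every visited node satisfies
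$$
\phi(z)\ge(3K+1)(\tau-\epsilon).\tag{8}
$$
Since $\phi\le u\lesssim1$, the descent stops at depth $O(\sqrt{\log(1/\epsilon)})$. Truncate the tree at that depth. It has $\exp(O(\sqrt{\log(1/\epsilon)}))$ nodes, which index our triples. Let $i(z)$ be the stopping node.

**Property (b).** At a node, let $\mu$ have density proportional to $m(r)$ on $\mathcal Y$, where $m(t)=\min\{\tau,(3\tau-t)_+\}$. Put $\Gamma(t)=\int_t^\infty m$. Then $0\le\Gamma(t)\le3\tau m(t)$ for $t\ge0$. Writing $\mathbf n$ for the outer normal, the divergence theorem gives
$$
\int_{\mathcal Y}m(r)\langle\nabla r,z-a\rangle\,da=-K\int_{\mathcal Y}\Gamma(r)+\int_{\partial\mathcal Y}\Gamma(r)\langle a-z,\mathbf n\rangle\ge-3K\tau\int_{\mathcal Y}m(r).
$$
The boundary term is nonnegative because $z\in\mathcal Y$. As $r\ge0$, we obtain $\Lambda_\mu u(z)\ge\phi(z)-3K\tau$. Now (8) gives (b).

**Properties (a) and (c).** The measure $\mu$ is a mixture of uniform measures on the bodies $A=\{r\le t\}$, for $2\tau\le t\le3\tau$. Each such body contains every $v_k$, and
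$$
\frac1{|A|}\int_A\big[g+\langle\nabla g,v_k-a\rangle\big]=\frac{K+1}{|A|}\int_Ag-\frac1{|A|}\int_{\partial A}g\,\langle a-v_k,\mathbf n\rangle .
$$
The last term integrates $g$ against a nonnegative measure of mass $K$. Therefore
$$\Lambda_\mu g(v_k)=(K+1)\int g\,d\mu-K\int g\,d\mu^{(k)}$$
for a probability measure $\mu^{(k)}$ on $\{r\le3\tau\}$.

Let $\nu$ be the average of $\mu,\mu^{(0)},\dots,\mu^{(K)}$. Since $\Lambda_\mu g(z)=\sum_k\beta_k(z)\Lambda_\mu g(v_k)$, property (c) holds at the stopping node with $|\omega_z|\lesssim D$. Finally, (7) gives $u\le3\cdot2^j\tau$ on the supports of $\mu$ and $\nu$. This proves (a). ∎

### B.2 Proof of Lemma 8

Choose a smooth function $\beta$ supported in $[1/2,2]$ with $\sum_{R\in2^{\mathbb Z}}\beta(r/R)=1$ for $r>0$. Put
$$h_R(r)=(h(r)-h(0))\beta(r/R),\qquad U_R(z)=h_R(R\|z\|)/R.$$
For distances in $\mathcal Y$, only $O(\log(1/\epsilon))$ scales contribute, and they satisfy $\epsilon/2\le R\lesssim1$. Summing over these scales gives
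$$\nabla g_y(a)=\sum_R\nabla U_R((a-y)/R).$$

On $[1/2,2]$, the function $r\mapsto(h(Rr)-h(0))/R$ and each of its derivatives are bounded uniformly in $R$ and $\epsilon$. Indeed, $h$ is $1$-Lipschitz, and the derivative of order $j\ge2$ is $(R/\epsilon)^{j-1}h_0^{(j)}(Rr/\epsilon)$, which vanishes unless $R\le4\epsilon$. The function $U_R$ is supported in $\{1/2\le\|z\|\le2\}$. It is therefore $s$-Hölder on $\mathbb R^K$, with a uniform constant.

Let $n=\lceil s\rceil-1$. Choose $b_0,\dots,b_n$ such that $\sum_jb_jP(j)=P'(0)$ for all polynomials $P$ of degree at most $n$. For each coordinate $k$, let $e=\pm e_k$ point from $a$ toward the farther face of the cube. Put $t=c\delta R$, with $c>0$ small enough that $nt\le1/2$ at every scale. The points $a+jte$ then lie in $\mathcal Y$, and Taylor's theorem gives
$$
\sum_{j=0}^n\frac{b_j}{t}\,h_R(\|a+jte-y\|)=\partial_eU_R\big((a-y)/R\big)+O(\delta^{s-1}).
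$$
Multiply by $e$ and sum over $k$ and $R$. The functions $G=e\,b_jh_R/t$ have size $O(1/\delta)$. Their Lipschitz constants are $O(1/(\delta R))=O(1/(\delta\epsilon))$. ∎

## Appendix C. Hiding a Slope under $\ell_q$

**Proof (of Lemma 13).** By symmetry, take $k=1$. Write $L=\log(1/\delta)$.

**Construction.** Since $q$ is not even, $t^{q-1}$ is not an odd polynomial on $(0,1)$. So some smooth function with compact support in $(0,1)$ is orthogonal to the odd monomials of degree less than $q$, but not to $t^{q-1}$. Let $\psi$ be its odd extension, with the sign chosen so that
$$
\int t^j\psi(t)\,dt=0\quad\text{for all integers }0\le j<q,\qquad\int_0^1t^{q-1}\psi(t)\,dt>0.\tag{9}
$$
Scale $\psi$ down so that $|\psi|\le b_1$ for a smooth even density $b_1$ supported in $[-2,2]$. Let $b$ be a smooth even density supported in $\{1\le|t|\le2\}$. We take $\xi$ to be the equal mixture of two vectors.

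- The *signal* is $\xi'=(\delta U,V_2,\dots,V_K)$, with independent $U\sim b_1+\psi$ and $V_j\sim b$.
- The *background* $\xi''$ has density proportional to $(\delta^2+y_1^2)^{-1/2}$ times a fixed smooth, even, compactly supported cutoff that equals one on $[-3,3]^K$. On this cube its density is $\gtrsim1/(L(\delta+|y_1|))$.

This mixture has the stated form, and it satisfies (H1) with $w=\delta$.

**Condition (H2).** The background is symmetric, so it contributes nothing to the gradient at zero. By symmetry again, the signal contributes only in the first coordinate. That coordinate of the gradient is
$$
-\tfrac12\delta^{q-1}\,\mathbb E\big[\operatorname{sign}(U)|U|^{q-1}\|\xi'\|_q^{1-q}\big].
$$
By (9), the expectation tends to a positive constant as $\delta\to0$.

**The background density.** Fix $a$ in a bounded set. To prove (H3), we may compare $q$th powers of distances. Let $D$ be the difference of the densities of $\|a-\xi\|_q^q$ and $\|a+\xi\|_q^q$. Let $P$ be the density of $\|a-\xi''\|_q^q$. The integrand that defines $\chi_\xi(a)$ is at most $\min\{|D|,D^2/P\}$.

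We claim that, for $\delta\le R\lesssim1$,
$$
P(t)\gtrsim R^{K-1-q}/L\qquad\text{whenever }t\in\operatorname{supp}D\cap[R^q,(2R)^q].\tag{10}
$$
For such a $t$, the sphere of radius $t^{1/q}$ about $a$ contains a point $y\in[-2,2]^K$ with $|y_1|\le\delta$. On a ball of radius $cR$ about $y$, the background has density $\gtrsim1/(LR)$. This ball covers a fraction $\gtrsim1$ of the sphere in cone measure. Polar coordinates about $a$ then show that $\|a-\xi''\|_q$ has density $\gtrsim R^{K-2}/L$ at $t^{1/q}$. Passing to the $q$th power gives (10).

**Condition (H3) for $\|a\|_q\le1/2$.** Here $|a_j-V_j|\ge1/2$ for all $j\ge2$. Thus $\sum_{j\ge2}|a_j-V_j|^q$ has a smooth density $\varphi_a$, supported in a fixed compact subset of $(0,\infty)$. Each of its derivatives is bounded uniformly in $a$. We have
$$
D(t)=\int\varphi_a\big(t-|a_1-\delta u|^q\big)\psi(u)\,du .
$$
The function $x\mapsto\varphi_a(t-|x|^q)$ is uniformly $q$-Hölder on $[-1,1]$. Taylor's theorem and (9) give $|D|\lesssim\delta^q$.

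If $|a_1|\le\delta$, subtract $\varphi_a(t-|\delta u|^q)$ inside the integral. This term is even in $u$, so it contributes zero, and we get $|D|\lesssim|a_1|\delta^{q-1}$. By (10), $P\gtrsim1/L$ on the support of $D$. Hence
$$
\chi_\xi(a)\lesssim L\,\delta^{2q-2}\min\{\|a\|_q,\delta\}^2\le L\,\delta^{2q-1}\Phi_\delta(a).
$$

**Condition (H3) for $\|a\|_q>1/2$.** It suffices to show that $\chi_\xi(a)\lesssim L^2\delta^{2q-1}$. By independence, the Laplace transform of $D$ factors as $\widehat D(z)=\prod_{j=1}^KB_j(z)$, where
$$
B_1(z)=\int e^{-z|a_1-\delta u|^q}\psi(u)\,du,\qquad B_j(z)=\int e^{-z|a_j-u|^q}b(u)\,du\quad(j\ge2).
$$
Let $R\ge\delta$ and $z=R^{-q}(1+i\omega)$ with $\omega\in\mathbb R$, and put $\Omega=1+|\omega|$. We claim that
$$
|B_j(z)|\lesssim R\,\Omega^{-1/q}\quad(j\ge2),\qquad|B_1(z)|\lesssim\min\{1,\delta\Omega/R\}^q.\tag{11}
$$

For the first bound, note that the integral of $e^{-z|u|^q}$ over any interval is $O(|z|^{-1/q})$. This is trivial on $\{|u|\le|z|^{-1/q}\}$. Outside that set, it follows by one integration by parts, since $|u|^{1-q}$ is monotone on each half-line. A further integration by parts against $b$ gives the bound.

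For the second bound, put $E(u)=e^{-(1+i\omega)|u|^q}$ and $n=\lceil q\rceil-1$. The derivative $E^{(n)}$ is a sum of terms $(1+i\omega)^mW(u)E(u)$, where $m\le n$ and $W$ is a constant times a product of derivatives of $|u|^q$ of order at most $n$. Each $W$ is locally Hölder of order $q-n$, with size and Hölder constant growing polynomially in $|u|$. Up to factors that decay exponentially in $|u|$, the function $E$ is locally $O(1)$ and $O(\Omega)$-Lipschitz. Its Hölder constant of order $q-n$ is therefore $O(\Omega^{q-n})$, with the same decay. It follows that $E$ is $q$-Hölder on $\mathbb R$ with constant $O(\Omega^q)$. Since $B_1(z)=\int E((a_1-\delta u)/R)\psi(u)\,du$, Taylor's theorem and (9) give $|B_1|\lesssim(\delta\Omega/R)^q$. The bound $|B_1|\lesssim1$ is trivial. This proves (11).

We now use $(K-1)/q\ge q$. Plancherel's identity and (11) give
$$
\begin{aligned}
\int_0^{(2R)^q}D^2&\lesssim\int_0^\infty e^{-2t/R^q}D(t)^2\,dt=\frac{R^{-q}}{2\pi}\int\big|\widehat D\big(R^{-q}(1+i\omega)\big)\big|^2d\omega\\
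&\lesssim R^{2(K-1)-q}\int\min\{\Omega^{-1},\delta/R\}^{2q}\,d\omega\ \lesssim\ R^{2(K-1)-q}(\delta/R)^{2q-1}.
\end{aligned}
$$
By (10), distances in $[R,2R]$ contribute to $\chi_\xi(a)$ at most a constant times
$$L\,R^{K-1}(\delta/R)^{2q-1}\lesssim L\,\delta^{2q-1},$$
because $K-1\ge q^2\ge2q-1$ and $R\lesssim1$. There are $O(L)$ dyadic ranges above $\delta$ that meet the support of $D$.

Finally, the signal is within distance $\delta$ of $a$ only if $|a_j-V_j|\le\delta$ for all $j\ge2$. Distances below $\delta$ therefore contribute at most $\int_0^{\delta^q}|D|\lesssim\delta^{K-1}\le\delta^{2q-1}$. Summing the contributions proves (H3). ∎
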